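# The Price of Agnostic Proxies: Sharp Sample Complexity for Weak Proxies in lvLiNGAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxies of latent confounders can identify a causal effect even when their connections with the treatment and the outcome are unknown. Li and Liu proved this for the latent variable linear non-Gaussian acyclic model (lvLiNGAM), without finite-sample rates. We determine, up to constants, how many samples such agnostic proxies require when they are weak. Each of $m\ge2$ confounders has its own proxy, whose strength is of a small order $\rho$. We assume bounded coefficients and sub-exponential noises, with fourth cumulants and confounder-to-treatment coefficients bounded away from zero. If the treatment is known to be a parent of no proxy, the minimax sample size for accuracy $\alpha$ is of order $\rho^{-4}+\alpha^{-2}\rho^{-4+4/(m+1)}$. For agnostic proxies it is $\alpha^{-2}\rho^{-4}$ when $m=2$, and $\rho^{-4}(\alpha+\rho)^{-2}+\alpha^{-2}\rho^{-4+4(m-1)/m^2}$ when $m\ge3$. Agnosticism therefore costs nothing for identification, but up to a factor $\rho^{-4/(m+1)}$ in samples. When the treatment is a parent of no proxy, we also find the sharp high-accuracy rate for confounders that share proxies.

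## 1 Introduction

A latent confounder biases the regression of an outcome $O$ on a treatment $T$. In lvLiNGAM, an observed child of the confounder, called a proxy, can remove this bias. Kivva et al. [1] use one *isolated* proxy per confounder, meaning a proxy adjacent to neither $T$ nor $O$. Tramontano et al. [2] let one proxy serve several confounders and affect the treatment, provided that the graph is known.

Li and Liu [3] introduce *agnostic* proxies, whose edges with $T$ and $O$ are arbitrary and unknown. With one confounder, they show that the effect is generically identifiable exactly when $T$ is not a parent of the proxy. With several confounders and one proxy for each, even this exception disappears [3, Thm. 15]. At the population level, then, agnostic proxies are as good as isolated ones. The authors leave a deeper study of estimation to future work.

We show how far any estimator can go when the proxies are weak. Under the quantitative assumptions of Sec. 2, we prove matching lower and upper bounds with three consequences.

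- Agnostic proxies can require polynomially more samples than isolated ones (Thms. 1 and 2).
- The whole gap comes from possible edges from the treatment into a proxy. Not knowing the other edges between the proxies and $(T,O)$ costs only a constant factor (Thm. 1).
- Without such treatment edges, confounders can share proxies at an explicit cost. If the proxies serve $\ell_1\ge\ell_2\ge\cdots$ confounders, the optimal error from a large sample of size $n$ is of order $n^{-1/2}\rho^{-(\ell_1+\ell_2/3+\ell_3/6+\cdots)}$ (Thms. 3 and 4).

The lower bounds apply to all estimators, and they persist under the assumptions of [3]. The upper bounds need no genericity and allow a zero effect.

## 2 Preliminary

**§ lvLiNGAM**

We observe $Y=(T,O,Z_1,\dots,Z_k)$. The confounders $L_1,\dots,L_m$ are latent roots. Every variable obeys $V=\sum_U a_{VU}U+\epsilon_V$, with independent centred noises. The permitted edges are:

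- $T\to O$;
- $L_j\to T$, $L_j\to O$ and $L_j\to Z_{i(j)}$, where $i(\cdot)$ is a known surjection;
- an edge of either direction between $Z_i$ and $T$, and another between $Z_i$ and $O$, excluding $O\to Z_i\to T$.

The last item gives the eight patterns of [3]. The target $\beta$ is the total effect of $T$ on $O$.

**Assumption 1.** All coefficients are at most $K$ in absolute value, $|a_{TL_j}|\ge1/K$, and $\rho\le|a_{Z_{i(j)}L_j}|\le K\rho$.

**Assumption 2.** Every noise satisfies $\mathbb E e^{|\epsilon|/K}\le2$ and $|C_4(\epsilon)|\ge1/K$, where $C_r$ is the $r$-th cumulant.

Let $\mathcal A$ be the class of all these models. Let $\mathcal N\subset\mathcal A$ consist of those with no edge $T\to Z_i$, and $\mathcal I\subset\mathcal N$ of those whose proxies are all isolated.

Throughout, $K\ge K_0(m)$ is fixed, $0<\rho\le\rho_0(m,K)$, and $0<\alpha\le1/4$. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $m$ and $K$.

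**§ Cumulant**

Write $Y=\sum_V v_V\epsilon_V$, and call $v_V$ the *column* of $V$. For two models, let $D$ be the largest difference between corresponding joint cumulants of $Y$ of order at most $r_0$, a large constant depending on $m$ and $K$. Primes mark the second model, and $\|F\|$ is the largest absolute coefficient of a polynomial $F$. By multilinearity and independence, every homogeneous $F$ of degree $r\le r_0$ satisfies

$$\Big|\sum_V C_r(\epsilon_V)F(v_V)-\sum_V C_r(\epsilon'_V)F(v'_V)\Big|\lesssim\|F\|D.\tag{1}$$

**§ Sample complexity**

For a class $\mathcal C$, let $n_{\mathcal C}(\alpha)$ be the least $n$ for which some estimator from $n$ i.i.d. observations satisfies $\mathbb P(|\hat\beta-\beta|\le\alpha)\ge2/3$ in every model of $\mathcal C$.

## 3 Main Results

In this section $k=m\ge2$ and $i(j)=j$, which is the setting of [3, Sec. 4.1].

### 3.1 High-level Intuition

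The columns of $O$ and of the proxies are easy to estimate. After a linear change of coordinates, the other columns are described by $m+1$ points $(o,y)\in\mathbb R^{1+k}$:

$$p_0=(x_0,b),\qquad p_j=(x_j,\;b+z_ju_{i(j)}),\qquad |z_j|\asymp\rho.\tag{2}$$

Here $u_i$ is the $i$-th unit vector. We call such a configuration a *star*, with centre $p_0$. The centre represents $\epsilon_T$ and determines $\beta$. Cumulants act as moments of a weighted star.

With isolated proxies, $b=0$ is known. Two nearby points at height about $\rho$, one from each model, can imitate a small mass at height zero with relative error $\rho^2$. Put $m$ such masses at spacing $\eta$ on the $o$-axis. By polynomial extrapolation, masses of size $\alpha/\eta$ conceal a displacement $\alpha$ of the centre, up to an error $\alpha\eta^m$. The total error $\alpha(\eta^m+\rho^2/\eta)$ is smallest at $\eta^{m+1}=\rho^2$, which explains the fractional exponent.

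Edges from $T$ into the proxies make $b$ unknown, and this has two effects. A star can now be reflected through its barycentre, which preserves its mean and covariance. Small shifts of $b$ also let one confounder imitate a derivative as well as a mass. These effects produce the two terms in Thm. 2 for $m\ge3$.

### 3.2 Detailed Analysis

**§ No edge from the treatment into a proxy**

**Theorem 1.** *Under Asmps. 1 and 2, with $k=m\ge2$,*

$$n_{\mathcal I}(\alpha)\asymp n_{\mathcal N}(\alpha)\asymp\rho^{-4}+\alpha^{-2}\rho^{-4+\frac4{m+1}}.$$

**§ Agnostic proxies**

**Theorem 2.** *Under Asmps. 1 and 2, with $k=m$,*

$$n_{\mathcal A}(\alpha)\asymp\begin{cases}\alpha^{-2}\rho^{-4},&m=2,\\[2pt] \rho^{-4}(\alpha+\rho)^{-2}+\alpha^{-2}\rho^{-4+\frac{4(m-1)}{m^2}},&m\ge3.\end{cases}$$

Dividing the two formulas gives the price of agnosticism.

**Corollary 1.** *In this setting, $n_{\mathcal A}/n_{\mathcal I}\asymp\rho^{-4/(m+1)}$ whenever $\rho\le\alpha\le\rho^{2/(m+1)}$. As $\alpha\to0$, the ratio is of order $\rho^{-4/3}$ for $m=2$, and of order $\rho^{-4/(m^2(m+1))}$ for $m\ge3$.*

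**§ Estimator**

One rule attains all our upper bounds. Choose a model in the class whose moments up to order $r_0$ are nearest to the sample moments, within a tolerance $n^{-1/2}$, and return its effect. The choice can be made measurably from a countable dense set of moment vectors.

By Chebyshev's inequality, the chosen and true models have $D\lesssim n^{-1/2}$ with probability at least $2/3$. Hence, for any $\delta>0$ and $0<\lambda\le\infty$,

$$\min\{\delta|\beta-\beta'|,\lambda\}\lesssim D\ \text{ for all pairs in }\mathcal C\quad\Longrightarrow\quad n_{\mathcal C}(\alpha)\lesssim1+\lambda^{-2}+(\alpha\delta)^{-2}.\tag{3}$$

**Remark 1.** Every lower bound in this paper remains valid when all edges $T\to O$ and $L_j\to O$ must be present and Asmps. 1–3 of [3] are imposed. See the end of App. A.

## 4 Extensions

We now let confounders share proxies, within the class $\mathcal N$.

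### 4.1 A Single Proxy

**Theorem 3.** *Under Asmps. 1 and 2, with $k=1$ and $m\ge1$, we have $n_{\mathcal I}(\alpha)\asymp n_{\mathcal N}(\alpha)\asymp\alpha^{-2}\rho^{-2m}$.*

For $m=1$, this is the minimax sample size over the five identifiable structures of [3, Fig. 3(a)–(e)].

### 4.2 Several Shared Proxies

Suppose that $Z_i$ has $\ell_i$ latent parents, with $\ell_1\ge\dots\ge\ell_k$. Put

$$\kappa=\sum_{i=1}^k\frac{2\ell_i}{i(i+1)}=\ell_1+\frac{\ell_2}3+\frac{\ell_3}6+\cdots.$$

**Theorem 4.** *Under Asmps. 1 and 2, $n_{\mathcal N}(\alpha)\lesssim\rho^{-4\ell_1}+\alpha^{-2}\rho^{-2\kappa}$. If $\alpha\le c\rho^{2\ell_1-\kappa}$, then $n_{\mathcal I}(\alpha)\asymp n_{\mathcal N}(\alpha)\asymp\alpha^{-2}\rho^{-2\kappa}$.*

The table gives the exponent of $1/\rho$ in $\alpha^2n(\alpha)$ as $\alpha\to0$.

| Setting | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|
| $m$ proxies, class $\mathcal I$ or $\mathcal N$ | 8/3 | 3 | 16/5 |
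| $m$ proxies, class $\mathcal A$ | 4 | 28/9 | 13/4 |
| one proxy, class $\mathcal I$ or $\mathcal N$ | 4 | 6 | 8 |

## 5 Related Work

The closest results [1, 2, 3] establish identification and propose estimators. To our knowledge, the minimax dependence on proxy strength was unknown in these settings, even for isolated proxies. Generic identification with one proxy for many confounders is due to [2]. Thm. 3 adds a sharp rate that is uniform over the coefficients and over the graphs in $\mathcal N$.

Nath and Yuan [4] read mixed cumulants as moments of a measure on latent slopes, and study two merging slopes in a regression without proxies. Our stars are a multivariate version of this representation. Xiao et al. [5] find the sample complexity of one rotation parameter in overcomplete independent component analysis (ICA) with a known source law. Balanov et al. [6] separate global and local costs in parametric weak-signal models, where the exponents are integers given by orders of a likelihood expansion. Our noise laws are unknown, and our fractional exponents arise because the worst-case slopes merge at rates depending on $\rho$.

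We borrow several tools. The lower bounds use two-point testing [7], moment matching for mixtures [8, 9], and the Poisson link between mixtures and ICA of Anderson et al. [10]. Lem. 1 is a compactness version of classical results of Marcinkiewicz and Linnik, and follows their method [11]. Lem. 2 uses the permutation argument of LiNGAM [12]. Lem. 4 adapts the determinant argument for Fitting ideals [13]. The recursion in App. C.1 comes from rational interpolation [14].

## 6 Conclusion

Under Asmps. 1 and 2, with one weak proxy for each of several confounders, no estimator can make agnostic proxies as efficient as isolated ones. Knowing that the treatment is a parent of no proxy recovers the whole loss, up to constants.

**Limitations.** The constants and the order $r_0$ come from compactness and are not explicit. We do not claim that the estimator is computationally efficient. The rates are worst-case, and several hard pairs contain confounders with small direct effects on $O$. Thm. 4 is proved sharp only for small $\alpha$, and we do not treat shared proxies in $\mathcal A$.

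## References

[1] Y. Kivva, S. Salehkaleybar, N. Kiyavash. A cross-moment approach for causal effect estimation. *NeurIPS*, 2023.

[2] D. Tramontano, Y. Kivva, S. Salehkaleybar, M. Drton, N. Kiyavash. Causal effect identification in lvLiNGAM from higher-order cumulants. *ICML*, 2025.

[3] X.-C. Li, T. Liu. Causal effect identification with a single agnostic proxy. *NeurIPS*, 2026.

[4] A. Nath, M. Yuan. Linear regression beyond covariance: Latent slope spectra from higher-order cumulants. arXiv:2610.17772, 2026.

[5] W. Xiao, Y. Fang, H. Chen, S. Jia, V. D. Calhoun, Y. Bi. Identifiable but hard to estimate: Rotation in equally spaced overcomplete ICA. arXiv:2611.11852, 2026.

[6] A. Balanov, T. Bendory, D. Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770, 2026.

[7] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[8] P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

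[9] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

[10] J. Anderson, M. Belkin, N. Goyal, L. Rademacher, J. Voss. The more, the merrier: The blessing of dimensionality for learning large Gaussian mixtures. *COLT*, 2014.

[11] E. Lukacs. *Characteristic Functions*, 2nd ed. Griffin, 1970.

[12] S. Shimizu, P. O. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.

[13] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[14] B. Beckermann, G. Labahn. A uniform approach for the fast computation of matrix-type Padé approximants. *SIAM J. Matrix Anal. Appl.*, 1994.

## A Important Lemmas

All test polynomials have degree bounded in terms of $m$. A polynomial or matrix is *bounded* if its coefficients are $O(1)$. We take $r_0$ large enough for the finitely many uses of Lem. 1.

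**§ Cumulants**

**Lemma 1.** *Given $N,d,K$, there are $r_0$ and $c>0$ with the following property. For centred $X_1,\dots,X_N$ satisfying Asmp. 2 and all $\gamma_j\ge0$,*

$$\max_{d\le r\le r_0}\Big|\sum_j\gamma_jC_r(X_j)\Big|\ge c\sum_j\gamma_j.$$

*Proof.* The admissible laws form a weakly compact set on which each cumulant is continuous. If the claim fails, normalize $\sum_j\gamma_j=1$, pass to a limit, discard zero weights and rescale. This gives admissible laws with moment generating functions $M_j$, and weights $\gamma_j\ge1$, such that $\sum_j\gamma_j\log M_j$ is a polynomial $Q$ near zero. The identity extends to the largest open interval $J$ on which all $M_j$ are finite.

For $s\in J$, the function $H_j(y)=M_j(s+y)M_j(s-y)/M_j(s)^2$ generates the moments of a symmetric law. Its Taylor coefficients $h_{j,q}$ are therefore nonnegative. Put $Q_s(y)=Q(s+y)+Q(s-y)-2Q(s)$, so that $\prod_jH_j^{q\gamma_j}=e^{qQ_s}$ near zero. Since $\binom{q\gamma_j}{t}\ge0$ for $t\le q$, comparing coefficients of $y^q$ and using Cauchy's estimate gives

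$$h_{j,q}\le\exp\big(q\max_{|y|=1}|Q_s(y)|\big).$$

Thus each $M_j$ is finite on an interval around $s$ whose radius stays bounded below for bounded $s$. Hence $J=\mathbb R$, and each $M_j$ is entire.

A zero of some $M_j$ would give $\sum_j\gamma_jM_j'/M_j=Q'$ a pole with positive residue. So each $\log M_j$ is entire. On the real line $0\le\log M_j\le Q$ by Jensen's inequality, and on the complex plane $|M_j(s)|\le M_j(\operatorname{Re}s)$. The real part of $\log M_j$ is thus polynomially bounded above, so $\log M_j$ is a polynomial. Marcinkiewicz's theorem [11] states that a polynomial cumulant generating function has degree at most two. This contradicts $C_4\ne0$. □

**Lemma 2.** *If $D\le c$, then $v'_V=v_V+O(D)$ for $V\in\{O,Z_1,\dots,Z_k\}$.*

*Proof.* Let $W=I-A$, where $A$ holds the coefficients among observed variables. Both $W$ and $W^{-1}$ are bounded, and $\det W=1$. We have $Wv_V=e_V$ for observed $V$, and

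$$v_{L_j}=a_{TL_j}v_T+a_{OL_j}v_O+a_{Z_{i(j)}L_j}v_{Z_{i(j)}}.\tag{4}$$

So all columns have norm $\asymp1$. The direction of each column in the statement is separated by a constant from all other columns of its own model.

We use the following fact. Suppose a bounded form $F$ of even degree $d$ vanishes on the unprimed columns and has one sign on the primed ones. Then it is $O(D)$ on each primed column. To see this, choose a unit vector $u$ with all $|\langle u,v'_V\rangle|\asymp1$, and apply (1) to $F\cdot\langle u,\cdot\rangle^{r-d}$. This gives

$$\sum_VF(v'_V)\langle u,v'_V\rangle^{-d}\,C_r(\langle u,v'_V\rangle\epsilon'_V)=O(D)\qquad(d\le r\le r_0),$$

and Lem. 1 applies with a larger $K$.

Put $d_v(y)=|y|^2|v|^2-\langle y,v\rangle^2$. Consider any sequence of pairs with $\rho,D\to0$, fixed graphs and convergent coefficients. Taking $F=\prod_Vd_{v_V}$, and then exchanging the models, shows that the two limits have the same set of column directions. By (4), the limiting latent columns lie in the plane $\Pi=\operatorname{span}(v_T,v_O)$.

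If there are only $k+2$ directions, the observed columns agree up to order and scale. Otherwise, the directions in $\Pi$ are exactly those spanned by the remaining directions. Then $\Pi=\Pi'$, and the proxy columns agree up to order and scale. Moreover $v_O=v'_O$, since this is the only direction in $\Pi$ with zero $T$-entry.

In both cases $v'_V$ is parallel to $v_{\pi(V)}$ for a permutation $\pi$ of a set containing $O$ and all proxies. The $V$-entry of $v'_V$ is $1$, so $\pi(V)$ is $V$ or an ancestor of $V$. Acyclicity forces $\pi$ to be the identity, and $v'_V=v_V$ in the limit.

For small $\rho$ and $D$, the direction of $v'_V$ is therefore separated from each column $v$ of either model that is not labelled $V$. Apply the fact to

$$F(y)=\big(y_U-(v_V)_U\,y_V\big)\,\langle v'_V,y\rangle\prod_vd_v(y).$$

It vanishes on all columns except possibly $v'_V$, so $(v'_V-v_V)_U=O(D)$ for every $U$. □

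**Lemma 3.** *If $D\le c$, there are bounded stars $(p_a)$ and $(p'_a)$ of the form (2), with $p_0=0$ and $p'_0=(x'_0,b)$, such that $|\beta-\beta'|\lesssim|p'_0|+D$ and*

$$\Big|\sum_{a=0}^mw_{a,r}P(p_a)-\sum_{a=0}^mw'_{a,r}P(p'_a)\Big|\lesssim\|P\|D\qquad(\deg P<r\le r_0).\tag{5}$$

*Here $w_{0,r}=C_r(\epsilon_T)$ and $w_{j,r}=C_r(a_{TL_j}L_j)$. If both models lie in $\mathcal N$, we may take $b=0$.*

*Proof.* By Lem. 2, $Wv'_V=e_V+O(D)$ for observed $V\ne T$. Since $\det(WW'^{-1})=1$, we can write $Wv'_T=(1+O(D),p'_0)$. The $O$-entry of $v'_T-v_T$ is $\beta'-\beta$, which gives the first bound.

By (4), $Wv_{L_j}=a_{TL_j}(1,p_j)$ and $Wv'_{L_j}=a'_{TL_j}(1,p'_j)+O(D)$ for suitable stars. Apply (1) to the form $t^rP(o/t,y/t)$ composed with $W$. This form vanishes at $t=0$, and (5) follows.

In $\mathcal N$ we have $b_i=(a'_{Z_iO}-a_{Z_iO})\beta'$. This is $O(D)$, because $a_{Z_iO}$ is an entry of $v_O$. Replacing $b$ by zero therefore preserves both bounds. □

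By (5) and Lem. 1, a polynomial that is $O(\|P\|D)$ at all but one of the $2m+2$ labelled points is also $O(\|P\|D)$ at the last one. We call this *testing* with $P$. Effects are bounded, so in proving the premise of (3) we may always assume $D\le c$.

**§ Interpolation**

**Lemma 4.** *Fix $N$ and $q$. Let $(x_j,z_j)$, $j\le N$, be distinct bounded points, and let $\eta,\theta_1,\dots,\theta_q\in(0,1]$. Suppose that, for a large enough constant $C$,*

$$\prod_j|z_j|\ge C\eta\prod_s\max(\eta,\theta_s).$$

*Then there is a bounded univariate polynomial $g$ with $g(0)=\eta$ and the following property. For any bounded univariate $h_1,\dots,h_q$ with $|h_s(0)|\le\theta_s$, some bounded polynomial $Q$ satisfies*

$$g(x_j)\prod_sh_s(x_j)=z_jQ(x_j,z_j)\quad\text{for all }j.$$

*Proof.* Let $X=\operatorname{diag}(x_j)$ and $Z=\operatorname{diag}(z_j)$. Let $F_0$ have columns $(x_j^az_j^{a'})_j$ for $0\le a,a'<N$. It has rank $N$, since the points are distinct. Put $\theta_{q+1}=0$ and

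$$F_s=[\,XF_{s-1},\ \theta_sF_{s-1},\ ZF_0\,],\qquad1\le s\le q+1.$$

Write $F\prec G$ if $F=GE$ for a bounded matrix $E$. Cayley–Hamilton and induction give $XF_s\prec F_s$ and $ZF_0\prec F_s$ for all $s\ge0$.

Let $\operatorname{vol}F$ be the largest absolute $N\times N$ minor of $F$. Since $\operatorname{vol}F_{q+1}\ge\prod_j|z_j|\cdot\operatorname{vol}F_0$, some $s$ satisfies

$$\operatorname{vol}F_s\ge C^{1/(q+1)}\max(\eta,\theta_s)\operatorname{vol}F_{s-1}.$$

Let $B$ be a square submatrix attaining $\operatorname{vol}F_{s-1}$. Cramer's rule gives $F_{s-1}\prec B$. Hence $G=B^{-1}XB$ and $H=B^{-1}ZF_0$ are bounded, and $B^{-1}F_s\prec[G,\theta_sI,H]$.

By Cauchy–Binet, the last matrix has an $N\times N$ minor of size $\gtrsim C^{1/(q+1)}\max(\eta,\theta_s)$. For large $C$, this minor uses no column of $\theta_sI$ and exceeds $\eta$ in absolute value. Let $g(o)$ be the corresponding minor of $[G-oI,H]$, scaled down so that $g(0)=\eta$.

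The adjugate formula gives $g(o)I=(G-oI)\sum_ao^aE_a+H\sum_ao^aE'_a$ with bounded $E_a,E'_a$. Multiply the coefficient of $o^a$ on the left by $G^a$ and sum over $a$. The first term telescopes to zero, leaving $g(G)=\sum_aG^aHE'_a$. Thus

$$g(X)B=\sum_aX^aZF_0E'_a\prec ZF_0.$$

Finally, write $h_t(o)=h_t(0)+o\tilde h_t(o)$. Induction gives $h_1(X)\cdots h_{s-1}(X)\mathbf 1\prec F_{s-1}$, and the remaining factors preserve this relation. So $g(X)\prod_th_t(X)\mathbf 1\prec ZF_0$, as claimed. □

**§ Hard pairs**

Write $[v]$ for the unit mass at $v$. A *weighted star* is a measure $\sum_aw_a[p_a]$ on a bounded star (2), with positive weights $w_a\asymp1$ and $|z_j|\ge\rho$. In our constructions these constants depend only on $m$.

Let $\|\nu\|_*=\sup_\phi|\int\phi\,d\nu|$. The supremum is over smooth $\phi$ whose derivatives of orders $0,\dots,2m+2$ are bounded by one on a fixed ball about the origin containing all the stars.

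**Lemma 5.** *Let $\mu,\mu'$ be weighted stars of equal mass with $|x_0-x'_0|>2\alpha$. Then $n_{\mathcal A}(\alpha)\gtrsim\|\mu-\mu'\|_*^{-2}$. If both have $b=0$, the same bound holds for $n_{\mathcal I}(\alpha)$.*

*Proof.* Let $S_0,\dots,S_m$ be independent compound Poisson variables with rates $w_a$ and jumps uniform on $[-1,1]$. Take $L_j=S_j$ and

$$T=S_0+\sum_jL_j,\qquad O=x_0T+\sum_j(x_j-x_0)L_j+\epsilon_O,\qquad Z_i=b_iT+\sum_{j:\,i(j)=i}z_jL_j+\epsilon_{Z_i}.$$

Let $N=(\epsilon_O,\epsilon_{Z_1},\dots,\epsilon_{Z_k})$ have independent standard logistic coordinates, with joint density $f$. Since $C_4(S_a)=w_a/5$, both assumptions hold for $K\ge K_0(m)$. The effect is $x_0$.

In distribution, $Y=\sum_{t\le J}\xi_t(1,V_t)+(0,N)$. Here $J$ is Poisson with mean $\sum_aw_a$, the $\xi_t$ are uniform, and the $V_t$ are drawn from the normalized $\mu$, all independently.

For bounded $v$, we have $f(y-v)\asymp f(y)$, and each fixed derivative of $f(y-v)$ is $O(f(y))$. So for $|\xi|\le1$, the densities of $N+\xi V$ and $N+\xi V'$ are $\gtrsim f$ and differ by $O(\|\mu-\mu'\|_*f)$. Their Hellinger distance is therefore $O(\|\mu-\mu'\|_*)$.

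Condition on $J$ and the $\xi_t$, and replace the $V_t$ one at a time. The triangle inequality and data processing bound the squared Hellinger distance between the laws of $Y$ and $Y'$ by $C\,\mathbb EJ^2\,\|\mu-\mu'\|_*^2$.

An estimator that succeeds in both models forces total variation at least $1/3$ between the $n$-fold products. That distance is $O(\sqrt n\|\mu-\mu'\|_*)$, which proves the claim. □

**Lemma 6.** *Let $1\le\ell\le m$ and $|\omega|\le c$. For any bounded $x$ and any $i$, there are two measures, each with $\ell$ atoms $(x,zu_i)$ of positive weight $\asymp1$ and height $\rho\le z\lesssim\rho$, with the following property. Their difference has total mass $\omega$ and equals $\omega[(x,0)]$ up to $O(|\omega|\rho^{2\ell})$ in $\|\cdot\|_*$.*

*Proof.* The map $(w_j,t_j)_{j\le\ell}\mapsto(\sum_jw_jt_j^a)_{0\le a<2\ell}$ has an invertible confluent Vandermonde Jacobian at $w_j=1$, $t_j=j+1$. So an $O(|\omega|)$ perturbation adds $\omega$ to the zeroth moment and fixes the others. Use the perturbed and unperturbed measures, with heights $\rho t_j$.

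Expand $\phi(x,zu_i)$ in $z$ to degree $2\ell-1$. The polynomial part contributes exactly $\omega\phi(x,0)$. The remainder is $O(\rho^{2\ell})$ with derivative $O(\rho^{2\ell-1})$, so it contributes $O(|\omega|\rho^{2\ell})$. □

*Proof of Remark 1.* In Lem. 5, condition on which $S_a$ vanish. Then $Y$ is either $(0,N)$ or a surjective linear image of an absolutely continuous vector. Its law is thus continuous in total variation as a function of the coefficients. We may perturb these to be nonzero and algebraically independent over $\mathbb Q$, keeping Asmp. 1 and adding no edge at an isolated proxy. This gives Asmp. 1 of [3]. Their Asmps. 2 and 3 hold because all fourth cumulants are positive. □

## B Proof of Theoretical Results in Sec. 3.2

### B.1 Theorem 1

We use Thm. 4, which is proved independently in App. C. With all $\ell_i=1$ we have $\kappa=2-2/(m+1)$. This gives the upper bound, and also the lower bound $\alpha^{-2}\rho^{-2\kappa}$ for $\alpha\le c\rho^{2-\kappa}$. For larger $\alpha$, that term is $O(\rho^{-4})$. It remains to show $n_{\mathcal I}(\alpha)\gtrsim\rho^{-4}$. Take

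$$\mu=[(0,0)]+[(0,2\rho u_1)]+2[(1,\rho u_2)],\qquad\mu'=[(1,0)]+2[(0,\rho u_1)]+[(1,2\rho u_2)],$$

and add $[(0,\rho u_j)]$ to both for $j\ge3$. Then $\mu-\mu'$ consists of two second differences with step $\rho$, so its norm is $O(\rho^2)$. Apply Lem. 5. □

### B.2 Theorem 2: Upper Bounds

We prove two statements about the stars of Lem. 3:

$$|p'_0|\lesssim D/\rho^2\qquad(m\ge2),\tag{6}$$

$$|p'_0|\lesssim D/\delta\qquad(m\ge3,\ D\le c\rho^3).\tag{7}$$

Here, for $m\ge3$,

$$\sigma=\rho^{1/m},\qquad\eta=\sigma^{2-2/m},\qquad\delta=\eta^{m-1}\sigma^2=\rho^2/\eta=\rho^{2-2(m-1)/m^2}.\tag{8}$$

These scales satisfy $\rho\le\sigma^2\le\eta\le\sigma\le\sqrt\eta$ and $\eta\ge\sqrt\rho$.

By (3), statement (6) gives $n_{\mathcal A}\lesssim\alpha^{-2}\rho^{-4}$, and (7) gives $n_{\mathcal A}\lesssim\rho^{-6}+(\alpha\delta)^{-2}$. The first suffices when $m=2$ or $\alpha\ge\rho$, and the second suffices otherwise.

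**Proof of (6).** Put $\lambda_j=y_j/z_j$ and $\lambda_0=1-\sum_{j\ge1}\lambda_j$. Then $\lambda_a$ is one at $p_a$ and zero at the other unprimed points. Define $\lambda'_a$ likewise, using $\lambda'_j=(y_j-b_j)/z'_j$. Let $h$ be any coordinate function. Testing with $\lambda_a\lambda'_e(h-h(p_a))$ and $\lambda_a\lambda'_e(h-h(p'_e))$ gives

$$\big(|\lambda_a(p'_e)|+|\lambda'_e(p_a)|\big)\,|h(p'_e)-h(p_a)|\lesssim D/\rho^2\qquad(0\le a,e\le m).$$

Suppose $|h(p'_0)|>CD/\rho^2$ with $C$ large. Between $h(p_0)=0$ and $h(p'_0)$ there is a gap of length at least $|h(p'_0)|/(2m+1)$ containing the $h$-value of no point. Whenever $p_a$ and $p'_e$ lie on opposite sides of it, both $\lambda_a(p'_e)$ and $\lambda'_e(p_a)$ are $O(1/C)$.

For $j\ge1$, we have $|\lambda_0(p'_j)-\lambda_0(p'_0)|=|z'_j/z_j|\asymp1$. So every such $p'_j$ lies on the side of $p_0$. Symmetrically, every $p_j$ with $j\ge1$ lies on the side of $p'_0$. Then $\lambda_1(p'_1)$ and $\lambda_1(p'_2)$ are both $O(1/C)$. They differ by $z'_1/z_1$, a contradiction. □

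**Proof of (7).** By (6), $|p'_0|$ is at most a small multiple of $\rho$. Put $R=\max(\sqrt\rho,\max_j|x_j|)$.

*Step 1: the stars are close.* Let $q_j=w'_{j,4}z'_j$, so that $|q_j|\asymp\rho$. For $i\ne j$, (5) with $P=y_iy_j$ and $r=4$ gives

$$|b_i/q_i+b_j/q_j|\lesssim(D+|b|^2)/\rho^2.$$

Combining the three pairs from any three indices gives $|b|\lesssim(D+|b|^2)/\rho$. As $|b|/\rho$ is small, $|b|\lesssim D/\rho$.

Testing with $y_j(y_j-z_j)$ now gives $|b_j+z'_j-z_j|\lesssim D/\rho$. Next, (5) with $P=y_j(o-x_j)$ gives

$$\rho|x'_j-x_j|\lesssim D+|b|\max_a|x'_a-x_j|.\tag{9}$$

In particular, $|x'_j-x_j|\lesssim D/\rho^2\lesssim\rho$.

The polynomial $y_j(o-x_j)^2$ vanishes on the unprimed star. At $p'_j$ it is $O(D^2/\rho^3)=O(D)$. At each other $p'_a$ it equals $b_j(x'_a-x_j)^2$, and these values share a sign. So (5) and Lem. 1 give

$$|b_j|\max_{a\ne j}(x'_a-x_j)^2\lesssim D.$$

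If $R>\sqrt\rho$, then $\max_{a\ne j}|x_a-x_j|\ge R/2$, because $x_0=0$. Hence $|b|\lesssim D/R^2$. This bound is already known if $R=\sqrt\rho$. Returning to (9), we get $|x'_j-x_j|\lesssim D/(\rho R)$. In summary,

$$|b|R^2\lesssim D,\qquad|b|^2\lesssim D,\qquad|p'_j-p_j|^2\lesssim D^2/\rho^3\lesssim D\quad(j\ge1).\tag{10}$$

*Step 2: a univariate polynomial.* Relabel so that $|x_1|\le\dots\le|x_m|$. Define exponents $e_j$ as follows:

- $e_j=0$ if $|x_j|\le\eta$;
- $e_j=2$ if $j<m$ and $|x_j|>\sqrt\eta$, or if $j=m$ and $|x_m|>\sigma$;
- $e_j=1$ otherwise.

Put

$$g(o)=\delta\,(o-x'_0)\prod_{j:\,e_j>0}(1-o/x_j)^{e_j}.$$

Each factor with $j<m$ has coefficients $O(1/\eta)$, and the factor with $j=m$ has coefficients $O(1/\sigma^2)$. By (8), $g$ is bounded. Writing $\dot g$ for its derivative, we claim that

$$|g(x_j)|\lesssim\rho^2,\qquad|\dot g(x_j)|\lesssim\rho R.\tag{11}$$

If $e_j=2$, both quantities vanish. If $e_j=0$, every factor of the product is $O(1)$ at $x_j$, with derivative $O(1/\eta)$. Since $|x'_0|\le\eta$, we get $|g(x_j)|\lesssim\delta\eta=\rho^2$ and $|\dot g(x_j)|\lesssim\delta\le\rho^{3/2}\le\rho R$.

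If $e_j=1$, then $g(x_j)=0$. All earlier exponents are at most one, and all later factors are $O(1)$ at $x_j$. Thus $|\dot g(x_j)|\lesssim\delta(|x_j|/\eta)^{j-1}$. For $j=m$, this bound is $\sigma^2|x_m|^{m-1}\le\sigma^mR=\rho R$. For $j<m$, it is at most

$$\eta\sigma^2|x_j|^{m-2}\le\eta^{(m-1)/2}\sigma^2R=\sigma^{m+1/m}R\le\rho R.$$

*Step 3: the test polynomial.* By (11), the polynomial

$$P=g(o)-\sum_{j=1}^m\Big(g(x_j)(2\lambda_j-\lambda_j^2)+\dot g(x_j)(o-x_j)\lambda_j\Big)$$

is bounded. At $p_j$ with $j\ge1$, the values of $P$, $\partial_oP$ and $\partial_{y_j}P$ are zero. Also $P(x'_0,0)=0$. Wherever $y_i=0$ and $|o|\lesssim R$, (11) gives $|\partial_{y_i}P|\lesssim\rho+R^2\lesssim R^2$.

Taylor expansion and (10) now show that $P$ is $O(D)$ at every primed point. Testing gives $\delta|x'_0|=|P(p_0)|\lesssim D$. Together with $|b|\lesssim D/\rho$, this proves (7). □

### B.3 Theorem 2: Lower Bounds

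We give three pairs for Lem. 5.

**Reflection ($m\ge2$).** Let $b=-\frac{\rho}{2m}(1,\dots,1)$ and

$$\mu=m[(2\alpha,b)]+\sum_j[(-2\alpha,\,b+\rho u_j)].$$

Let $\mu'$ be its reflection through the origin. Then $\int\phi\,d(\mu-\mu')=2\int\psi\,d\mu$, where $\psi$ is the odd part of $\phi$.

Expand $\psi$ in $y$ around $(o,0)$. The constant term integrates to zero, because the $o$-marginal of $\mu$ is symmetric. The gradient $\nabla_y\psi(o,0)$ is even in $o$, hence constant on the support. Since $\int y\,d\mu=0$, the linear term also integrates to zero. The second derivatives of $\psi$ are odd, so they are $O(\alpha+\rho)$ in the region concerned. Thus $\|\mu-\mu'\|_*\lesssim\rho^2(\alpha+\rho)$, and

$$n_{\mathcal A}(\alpha)\gtrsim\rho^{-4}(\alpha+\rho)^{-2}.\tag{12}$$

**Two confounders.** By (12), we may assume $\alpha\le\rho$. For $1\le t\le4$, take disjoint events with probabilities $t^2/(2+t^2)$ and $1/(1+2t^2)$. Let $X_1,X_2$ be their indicators, standardized to mean zero and variance one. The product of the two odds is $1/4$, so the correlation is $-1/2$ for every $t$.

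The law $\mu_t$ of $\rho(X_1,X_1,X_2)$ is a weighted star with $x_0=-\rho t/\sqrt2$. Its moments up to degree two do not depend on $t$. The corresponding Taylor remainder of $\phi$ is $O(\rho^3)$ with gradient $O(\rho^2)$. The atoms move at speed $O(\rho)$, and the weights change at rate $O(1)$. Hence $\|\mu_t-\mu_1\|_*\lesssim(t-1)\rho^3$. Taking $t=1+3\alpha/\rho$ gives $n_{\mathcal A}(\alpha)\gtrsim\alpha^{-2}\rho^{-4}$.

**At least three confounders.** Use the scales (8). If $\alpha\delta>\rho^3$, then $(\alpha\delta)^{-2}\le\min(\rho^{-6},\alpha^{-2}\rho^{-4})$, and (12) suffices. So assume $\alpha\delta\le\rho^3$. Put $\Delta=3\alpha\le3\rho\eta$ and $\zeta=m\sigma$.

Take the divided difference at the nodes $-\Delta,0,\eta,\dots,(m-1)\eta,\zeta,\zeta$. Normalize its coefficient at $0$ to one, which multiplies it by a factor of size $\asymp\Delta\delta$. For every $g$ with bounded derivatives, this gives

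$$g(0)-wg(-\Delta)+\sum_{j=1}^{m-1}\omega_jg(j\eta)+\omega g(\zeta)+\gamma\dot g(\zeta)=O(\Delta\delta).\tag{13}$$

The left side vanishes on constants. The product formula for the coefficients gives $w>0$ and

$$w\asymp1,\qquad|\omega_j|\lesssim\frac\Delta\eta=\frac{\Delta\delta}{\rho^2}\lesssim\rho,\qquad|\gamma|\asymp\frac{\Delta\delta}{\rho\sigma}\lesssim\rho\sigma,\qquad|\omega|\lesssim\frac{|\gamma|}\sigma\lesssim\frac{\Delta\delta}{\rho^2}.$$

Start with the centres $[(0,0)]$ and $w[(-\Delta,0)]$. For each $j<m$, add the two atoms that Lem. 6 provides for $\ell=1$, $x=j\eta$, direction $u_j$ and mass $\omega_j$. Call the resulting measures $\nu$ and $\nu'$. By (13),

$$\int\phi\,d(\nu-\nu')=-\omega\phi(\zeta,0)-\gamma\phi_o(\zeta,0)+O(\Delta\delta).\tag{14}$$

Let $\nu'$ have mass $S$ and mean $o$-coordinate $\bar x$, so that $\zeta-\bar x\asymp\sigma$. Put $\tau=-2\rho\gamma/(\zeta-\bar x)$. Then $|\tau|\lesssim\rho^2$ and $|\tau|\sigma^2\lesssim\Delta\delta$. For $0\le t\le1$, define

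$$o_t=\zeta+\frac{t\gamma}{1+t\omega},\qquad y_t=\frac{2\rho+t\tau}{1+t\omega},\qquad\pi_t=(1+t\omega)[(o_t,y_tu_m)].$$

Let $\tilde\nu'$ be $\nu'$ translated by $(0,\tau u_m/S)$. Then $\mu=\nu+\pi_1$ and $\mu'=\tilde\nu'+\pi_0$ are weighted stars of equal mass.

Write $\phi_y$ for $\partial_{y_m}\phi$. Expanding around $(\bar x,0)$ and using $\eta^2+\rho\lesssim\sigma^2$, we obtain

$$\int\phi\,d(\tilde\nu'-\nu')=\tau\phi_y(\bar x,0)+O(|\tau|\sigma^2)=\tau\phi_y(\zeta,0)+2\rho\gamma\phi_{oy}(\zeta,0)+O(\Delta\delta).\tag{15}$$

For the last atom, with all functions evaluated at $(o_t,y_tu_m)$,

$$\frac d{dt}\int\phi\,d\pi_t=\omega\big(\phi-(o_t-\zeta)\phi_o-y_t\phi_y\big)+\gamma\phi_o+\tau\phi_y.$$

We have $o_t-\zeta=O(\rho\sigma)$ and $y_t=2\rho+O(\rho^2)$. So the bracket is $\phi(\zeta,0)+O(\rho^2)$. Likewise, $\phi_o=(\phi_o+2\rho\phi_{oy})(\zeta,0)+O(\rho\sigma)$ and $\phi_y=\phi_y(\zeta,0)+O(\rho)$. Integrating over $t$ gives

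$$\int\phi\,d(\pi_1-\pi_0)=(\omega\phi+\gamma\phi_o+2\rho\gamma\phi_{oy}+\tau\phi_y)(\zeta,0)+O(\Delta\delta).\tag{16}$$

Add (14) and (16), and subtract (15). All main terms cancel, so $\|\mu-\mu'\|_*\lesssim\Delta\delta$. Lem. 5 gives $n_{\mathcal A}(\alpha)\gtrsim(\alpha\delta)^{-2}$. □

## C Proofs for the Extensions

In both upper bounds we use Lem. 3 with $b=0$.

### C.1 Theorem 3

*Upper bound.* Start with the polynomial vector $G=(1,o)^\top$, and process the $2m$ non-central points $(x,z)$ in turn. At each point, rotate $G$ so that its first component vanishes there, then multiply the second component by $y-z$. The result $G=B(y)(1,o)^\top$ is bounded and vanishes at all $2m$ points. Moreover $|\det B(0)|\asymp\rho^{2m}$.

Rotate once more so that $G_1(0,0)=0$. Then $G_1(o,0)=g_1o$ and $G_2(0,0)=g_2$, with $|g_1g_2|\asymp\rho^{2m}$. Testing with $G_1$ and with $(o-x'_0)G_2$ gives $|g_1x'_0|\lesssim D$ and $|g_2x'_0|\lesssim D$. Hence $\rho^m|x'_0|\lesssim D$, and (3) applies.

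*Lower bound.* Let $\mu,\mu'$ be the positive and negative parts of

$$([0]-[3\alpha])\otimes\sum_{j=0}^m(-1)^j\binom mj[j\rho].$$

Each has one atom at every height $0,\rho,\dots,m\rho$, so both are weighted stars with $b=0$, and their masses agree. Their difference is a mixed finite difference of norm $O(\alpha\rho^m)$. Apply Lem. 5. □

### C.2 Theorem 4

Define $\eta_k,\dots,\eta_1$ recursively by

$$\eta_i^{\,i+1}\prod_{j>i}\eta_j=\rho^{2\ell_i}.\tag{17}$$

Dividing consecutive equations gives $\eta_1\le\dots\le\eta_k\le1$. Raising the $i$-th equation to the power $1/(i(i+1))$ and multiplying gives $\prod_i\eta_i=\rho^\kappa$. In particular, $\eta_1=\rho^{2\ell_1-\kappa}$.

*Upper bound.* For each $i$, the two stars have at most $2\ell_i$ distinct non-central points of the form $(x,zu_i)$. Apply Lem. 4 to these pairs $(x,z)$. Take $\eta=c\eta_i$, and take as the $\theta_s$ the number $c\eta_1$ together with all $c\eta_j$ for $j\ne i$. By (17), the hypothesis reads $\prod|z|\ge Cc^{k+1}\rho^{2\ell_i}$, which holds for small $c$. We obtain a bounded $g_i$ with $g_i(0)=c\eta_i$.

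Assume $x'_0\ne0$, and put

$$g(o)=\min\{1,c\eta_1/|x'_0|\}\,(o-x'_0)\prod_ig_i(o).$$

The factor before the product is at most $c\eta_1$ in absolute value at zero. So for each $i$, Lem. 4 supplies a bounded $Q_i$ with $g(x)=zQ_i(x,z)$ at the points belonging to $Z_i$. The polynomial $g(o)-\sum_iy_iQ_i(o,y_i)$ then vanishes at every point except $p_0$. Testing gives

$$\min\{\rho^\kappa|x'_0|,\ \rho^{2\ell_1}\}\asymp|g(0)|\lesssim D,$$

and (3) applies.

*Lower bound.* Let $\Delta=3\alpha$, which is at most a small multiple of $\eta_1$. Take the divided difference at the nodes $-\Delta,0,\eta_1,2\eta_2,\dots,k\eta_k$, normalized to have coefficient one at $0$. The normalizing factor has size $\asymp\Delta\rho^\kappa$. We obtain a signed measure on the $o$-axis,

$$[0]-w[-\Delta]+\sum_i\omega_i[i\eta_i],$$

of total mass zero and norm $O(\Delta\rho^\kappa)$. Here $w=\prod_i i\eta_i/(i\eta_i+\Delta)\asymp1$. Since $|j\eta_j-i\eta_i|\asymp\eta_j$ for $j>i$, (17) gives

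$$|\omega_i|\asymp\Delta\rho^{\kappa-2\ell_i}\le\Delta/\eta_1.$$

Take the centres $[(0,0)]$ and $w[(-\Delta,0)]$. Replace each $\omega_i[(i\eta_i,0)]$ by the two measures of Lem. 6, with $\ell=\ell_i$ and direction $u_i$. Each replacement costs $O(|\omega_i|\rho^{2\ell_i})=O(\Delta\rho^\kappa)$. This yields weighted stars of equal mass with $b=0$ and $\|\mu-\mu'\|_*\lesssim\alpha\rho^\kappa$.

Lem. 5 gives $n_{\mathcal I}(\alpha)\gtrsim\alpha^{-2}\rho^{-2\kappa}$. In this range of $\alpha$, that term dominates $\rho^{-4\ell_1}$, so the two bounds match. □
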